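# Curvature-Aware Low-Rank Gradient Estimation and the Price of Symmetric Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank gradient estimators save memory by compressing a gradient with a random $n\times r$ matrix $V$ and lifting it back with the same matrix. The unbiased law with the smallest Euclidean error is known. The training loss, however, weights errors by a curvature matrix, which need not commute with the second moment of the gradient. We determine what it then costs to use one matrix for both steps. At rank one it costs nothing. At higher rank, the worst-case error is governed by geometric means of singular values. We prove an Eckart–Young theorem for positive semidefinite approximation under two weights, in which the usual error $s_{k+1}$ is replaced by $(s_1\cdots s_{k+1})^{1/(k+1)}$. The bound is sharp for every spectrum and is achieved by one convex program. It gives an unbiased sampler that reaches relative variance $\varepsilon$ with at most $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ times the rank of the best estimator that uses two different matrices. This factor is optimal as $\varepsilon\to0$, including its leading constant.

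**Keywords:** stochastic gradient estimation, low-rank matrix, constrained distributional optimization, matrix geometric mean

## 1. Introduction

Gradients and optimizer states take up much of the memory used to train a large language model. Randomized subspace methods reduce this cost by writing a weight block as $\Theta+BV^\top$, where $V$ is a thin random matrix, and differentiating only with respect to $B$. A stochastic gradient $\hat g$ is thereby replaced by $\hat gP$, where $P=VV^\top$.

Li et al. (2026) treat the law of $V$ as a decision variable. They minimize the Euclidean mean squared error subject to unbiasedness. Their optimal law samples eigenvectors of the gradient second moment $\Sigma$.

Errors of equal Euclidean size can have very different effects on the loss. With a curvature matrix $H$, the progress of a step is controlled by $\mathbb E\operatorname{tr}(HP\Sigma P)$. If $H$ and $\Sigma$ commute, only the sampling probabilities change. If $P$ may be an *oblique* product $WV^\top$, a change of variables removes both weights, and the solution is again known (Bakong et al. 2026). That change of variables does not preserve the form $VV^\top$, which is the form that the reparameterization $\Theta+BV^\top$ produces.

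We therefore ask: **how should $V$ be sampled when curvature and second moment do not commute, and how much rank is lost by lifting with the matrix used to compress?**

Our contributions are as follows.

- We prove that the identity always has a positive semidefinite approximation of rank at most $k$ whose weighted spectral error is at most $(s_1\cdots s_{k+1})^{1/(k+1)}$. Here $s_1\ge\dots\ge s_n$ are the singular values of $H^{1/2}\Sigma^{1/2}$. For no spectrum can this bound be lowered (Theorems 2 and 3).
- We construct an unbiased sampler for arbitrary positive definite $H$ and $\Sigma$. It is optimal at rank one. At rank $r$, its weighted second moment is within a factor $2-1/r$ of the optimum on every instance. Its variance matches the worst case for every spectrum, up to a constant factor in rank (Theorem 1, Proposition 2 and Theorem 3).
- We show that the worst-case ratio between the symmetric and oblique ranks needed for relative variance $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ (Theorem 4).

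Section 2 discusses earlier work, and Section 3 states the design problem. Section 4 builds the sampler, and Section 5 establishes its optimality. Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Literature Review

Three lines of work are relevant.

**Unbiased low-rank approximation.** Benzing et al. (2019) found the unbiased rank-$r$ approximation of a matrix with least Frobenius variance. Barnes et al. (2025) gave a simpler construction. Bakong et al. (2026, Proposition 3.3) minimize the two-weight criterion used here over oblique sketches, and also treat coordinate masks. Li et al. (2026, Theorem 3) minimize it over positive semidefinite sketches when $H=I$. These two results are the closest to ours. Neither covers the full class of positive semidefinite sketches under noncommuting weights. Liu (2026) optimizes unrestricted unbiased approximations for a different objective, the growth of repeated products.

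**Randomized subspace optimization.** Safaryan et al. (2021) use smoothness matrices to design gradient compression. Omiya et al. (2026) compare Haar, coordinate and Gaussian sketches under matrix smoothness. Ma and Huang (2025) characterize minimum-variance perturbations for zeroth-order estimators in the Euclidean norm. We optimize over all positive semidefinite laws, and use a Kronecker curvature model as in Martens and Grosse (2015).

**Matrix means and approximation.** We borrow several ideas.

- Our rank-one result is a translation of the theorem of Fuchs and Caves (1995) on measurements that attain the quantum fidelity.
- The minimizer of our convex program is the contraction that describes Wasserstein projections of Gaussians in the convex order (Gozlan and Juillet 2020, Alfonsi and Jourdain 2025). The rank and singular value bounds that we prove for it appear to be new.
- Our lower bounds use triangular matrices with prescribed singular values and diagonal (Horn 1954, Jiang et al. 2005).
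- Treating a dominant part exactly and sampling the remainder is a standard device; see, for example, Meyer et al. (2021).

Determinant arguments also lead to geometric means in the analysis of greedy reduced bases (DeVore et al. 2013).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The semidefinite order on real symmetric matrices is $\preceq$, and $\operatorname{cond}$ is the spectral condition number. Singular values are listed in nonincreasing order.

## 3. Problem Formulation: Gradient Estimation under Curvature

Let $f$ be the expected loss as a function of a block $\Theta\in\mathbb R^{m\times n}$. Let $\hat g$ be a square-integrable unbiased estimator of $g=\nabla f(\Theta)$, such as a pathwise or likelihood ratio estimator. Suppose that, for some $A\succ0$ and $H\succ0$,

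$$
f(\Theta+X)\le f(\Theta)+\langle g,X\rangle+\tfrac12\operatorname{tr}(X^\top AXH)\qquad\text{for all }X. \tag{1}
$$

Equality holds for a quadratic with this Kronecker Hessian. Put $\Sigma=\mathbb E[\hat g^\top A\hat g]$, and assume $\Sigma\succ0$.

**Definition 1.** An *oblique projection of rank $r$* is a random $n\times n$ matrix $P$, independent of $\hat g$, with $\mathbb EP=I$ and $\operatorname{rank}P\le r$ almost surely. It is a *symmetric projection* if also $P=VV^\top$ with $V\in\mathbb R^{n\times r}$.

Symmetric projections form the admissible class of Li et al. (2026). Their more general normalization $\mathbb EP=cI$ can be absorbed into the step size. Define

$$
S=\operatorname{tr}(H\Sigma),\qquad
\operatorname{Var}(P)=\mathbb E\big\|H^{1/2}(P-I)\Sigma^{1/2}\big\|_F^2 .
$$

The weighted second moment $\mathbb E\|H^{1/2}P\Sigma^{1/2}\|_F^2$ equals $S+\operatorname{Var}(P)$. Taking expectations in (1) gives

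$$
\mathbb Ef(\Theta-\alpha\hat gP^\top)\le f(\Theta)-\alpha\|g\|_F^2+\tfrac{\alpha^2}{2}\big(S+\operatorname{Var}(P)\big).
$$

The best step size guarantees a decrease of $\|g\|_F^4/\big(2S+2\operatorname{Var}(P)\big)$. A projection with *relative variance* $\operatorname{Var}(P)/S=\varepsilon$ thus keeps a fraction $1/(1+\varepsilon)$ of the decrease guaranteed at full rank. Our design problem is

$$
\mathcal V_r(H,\Sigma)=\inf\{\operatorname{Var}(P):P\text{ is a symmetric projection of rank }r\}.
$$

**Definition 2.** The *joint spectrum* of $(H,\Sigma)$ is the vector $s=(s_1,\dots,s_n)$ of singular values of $H^{1/2}\Sigma^{1/2}$. We write

$$
\tau_k=\sum_{i>k}s_i,\qquad \gamma_\ell=(s_1\cdots s_\ell)^{1/\ell},\qquad N_\ell=\ell\gamma_\ell+\tau_\ell .
$$

The vector $s^{(\ell)}=(\gamma_\ell,\dots,\gamma_\ell,s_{\ell+1},\dots,s_n)$ replaces the first $\ell$ entries of $s$ by their geometric mean.

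Thus $S=\sum_i s_i^2$, and $N_\ell$ is the sum of the entries of $s^{(\ell)}$. The oblique problem depends only on $s$, and its known solution is our benchmark.

**Proposition 1 (Oblique benchmark; Benzing et al. 2019, Bakong et al. 2026).** *The least variance of an oblique projection of rank $r$ is*

$$
\mathcal U_r(s)=\min\Big\{\sum_i s_i^2\big(\pi_i^{-1}-1\big):0<\pi_i\le1,\ \sum_i\pi_i\le r\Big\}.
$$

*Hence $\mathcal V_r(H,\Sigma)\ge\mathcal U_r(s)$, with equality if $H\Sigma=\Sigma H$. Moreover,*

$$
\mathcal U_r(s)\ge\frac{\tau_0^2}{r}-S,\qquad
\frac{\tau_r^2}{r}\le\mathcal U_r(s)\le\frac{\tau_k^2}{r-k}\quad(0\le k<r). \tag{2}
$$

## 4. Design of Curvature-Aware Projections

### 4.1. The Optimal Rank-One Projection

Let $T$ be the matrix geometric mean of $H^{-1}$ and $\Sigma$:

$$
T=H^{-1/2}\big(H^{1/2}\Sigma H^{1/2}\big)^{1/2}H^{-1/2}.
$$

Choose an orthonormal eigenbasis $q_1,\dots,q_n$ of $T$, and set

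$$
a_i=\sqrt{(q_i^\top Hq_i)(q_i^\top\Sigma q_i)},\qquad p_i=\frac{a_i}{\sum_j a_j}. \tag{3}
$$

**Theorem 1 (Rank one, after Fuchs and Caves).** *Let $P=q_iq_i^\top/p_i$ with probability $p_i$. Then*

$$
\operatorname{Var}(P)=\mathcal V_1(H,\Sigma)=\mathcal U_1(s)=\Big(\sum_i s_i\Big)^2-\sum_i s_i^2 .
$$

So symmetry costs nothing at rank one. When $H=I$, we have $T=\Sigma^{1/2}$ and recover the rank-one law of Li et al. (2026). In general, the $q_i$ are eigenvectors of neither weight.

### 4.2. A Positive Semidefinite Eckart–Young Theorem

At higher rank, the optimal oblique law keeps the leading singular components of $H^{1/2}\Sigma^{1/2}$ in every draw. The matrix $P$ that represents these components is generally not symmetric. We replace the truncation by the convex program

$$
\min_{0\prec M\preceq I}\ \operatorname{tr}(HM)+\gamma_\ell^2\operatorname{tr}(\Sigma^{-1}M^{-1}). \tag{4}
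$$

A Schur complement turns (4) into a semidefinite program. Although it has no rank constraint, its solution differs from the identity by a matrix of low rank.

**Theorem 2 (Geometric-mean approximation).** *For every $\ell\in[n]$, problem (4) has a minimizer $M$. The matrix $P_0=I-M$ is positive semidefinite and has rank at most $\ell-1$. The singular values $s'$ of the residual $H^{1/2}(I-P_0)\Sigma^{1/2}$ satisfy*

$$
\prod_{i\le j}s_i'\le\prod_{i\le j}s_i^{(\ell)},\qquad j\in[n]. \tag{5}
$$

*In particular, $s_1'\le\gamma_\ell$ and $\sum_i s_i'\le N_\ell$.*

The rank bound comes from complementary slackness. The quadratic forms $MHM$ and $\gamma_\ell^2\Sigma^{-1}$ agree on the range of $P_0$, and $M$ is a strict contraction there. If that range has dimension $k\ge1$, comparing determinants gives $\gamma_k>\gamma_\ell$, which forces $k<\ell$.

### 4.3. The Sampler

We keep $P_0$ in every draw and estimate the residual $M$ with the law of Theorem 1.

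> **Algorithm 1 (Curvature-aware sampler)**
>
> **Input:** $H,\Sigma\succ0$, a rank $r$, and an integer $1\le\ell\le\min\{r,n\}$.
>
> 1. Solve (4). Factor $I-M=V_0V_0^\top$ with $V_0\in\mathbb R^{n\times(\ell-1)}$.
> 2. Compute $(q_i,p_i)$ as in (3) for the pair $(M^{1/2}HM^{1/2},\,M^{1/2}\Sigma M^{1/2})$.
> 3. Set $b=r-\ell+1$. Draw $i_1,\dots,i_b$ independently from $p$.
> 4. Set $w_j=M^{1/2}q_{i_j}/\sqrt{b\,p_{i_j}}$ for $j\in[b]$.
>
> **Output:** $V=[V_0,w_1,\dots,w_b]$ and $P=VV^\top$.

Steps 1 and 2 are needed only when the weights change. Like the instance-dependent sampler of Li et al. (2026), they work with $n\times n$ matrices.

**Proposition 2 (Construction).** *Algorithm 1 returns a symmetric projection of rank $r$ with*

$$
\operatorname{Var}(P)\le\frac{N_\ell^2}{r-\ell+1}. \tag{6}
$$

*For $\ell=1$, we have $M=I$ and*

$$
S+\operatorname{Var}(P)\le\Big(2-\frac1r\Big)\big(S+\mathcal U_r(s)\big).
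$$

The closed-form choice $\ell=1$ therefore guarantees more than half of the decrease that any rank-$r$ projection can guarantee. Larger values of $\ell$ matter when the aim is to come close to the full-rank decrease.

## 5. The Price of Symmetric Projections

### 5.1. Instances with a Prescribed Spectrum

The geometric means in Theorem 2 are unavoidable. Some pairs with joint spectrum $s$ penalize every symmetric error almost as heavily as a commuting pair with the flatter spectrum $s^{(\ell)}$, or more heavily.

**Proposition 3 (Hard instances).** *Fix $s_1\ge\dots\ge s_n>0$, $\ell\in[n]$ and $\delta\in(0,1)$. Let $\Delta=\operatorname{diag}(s^{(\ell)})$. There is a pair $(H,\Sigma)$ with joint spectrum $s$ such that*

$$
\|H^{1/2}X\Sigma^{1/2}\|\ge(1-\delta)\,\|\Delta^{1/2}X\Delta^{1/2}\|\qquad\text{for all }X=X^\top,
$$

*in both the spectral and the Frobenius norm.*

Let $\mathcal I(s)$ be the set of pairs with joint spectrum $s$, and let $\mathcal W_r(s)=\sup_{\mathcal I(s)}\mathcal V_r(H,\Sigma)$.

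**Theorem 3 (Worst case for every spectrum).** *Let $s_1\ge\dots\ge s_n>0$.*

*(i) For $0\le k<n$,*

$$
\sup_{(H,\Sigma)\in\mathcal I(s)}\ \min_{P\succeq0,\ \operatorname{rank}P\le k}\big\|H^{1/2}(I-P)\Sigma^{1/2}\big\|_2=(s_1s_2\cdots s_{k+1})^{1/(k+1)}.
$$

*The value is the same if $P$ is only required to be symmetric.*

*(ii) For $r<\ell\le n$, we have $\mathcal W_r(s)\ge(1/r-1/\ell)N_\ell^2$. Consequently, if $2r\le n$,*

$$
\mathcal W_{4r}(s)\le\frac{N_{2r}^2}{2r}\le\mathcal W_r(s).
$$

Without symmetry, the value in (i) would be $s_{k+1}$ (Eckart and Young 1936). The oblique counterpart of (ii) is $\mathcal U_{2r}\le\tau_r^2/r\le\mathcal U_r$, by (2). Up to a factor two in rank, the oblique variance thus depends only on the tail of the spectrum. The symmetric variance also depends on the leading values, through the term $\ell\gamma_\ell$ in $N_\ell$.

### 5.2. The Rank Needed for a Prescribed Variance

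Gradient and optimizer memory are proportional to the rank, so we compare the ranks needed for the same accuracy. Define

$$
r_{\rm sym}(\varepsilon)=\min\{r\ge1:\mathcal V_r(H,\Sigma)\le\varepsilon S\},\qquad
r_{\rm obl}(\varepsilon)=\min\{r\ge1:\mathcal U_r(s)\le\varepsilon S\}.
$$

**Theorem 4 (Price of symmetry).** *For every pair $(H,\Sigma)$, every $\varepsilon\in(0,1]$ and every integer $L\ge2$,*

$$
r_{\rm sym}(\varepsilon)\le\big(L+4\varepsilon^{-1/L}\big)\,r_{\rm obl}(\varepsilon). \tag{7}
$$

*This bound is achieved by Algorithm 1, or by $P=I$ if $Lr_{\rm obl}(\varepsilon)\ge n$. As $\varepsilon\to0$,*

$$
\sup_{n,H,\Sigma}\ \frac{r_{\rm sym}(\varepsilon)}{r_{\rm obl}(\varepsilon)}=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}. \tag{8}
$$

*The lower bound in (8) holds for explicit pairs of dimension $O(\ln(1/\varepsilon))$ whose condition numbers are at most $\varepsilon^{-1-o(1)}$.*

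The factor in (7) depends on neither the dimension nor the conditioning. For fixed accuracy, the parameterization $\Theta+BV^\top$ therefore loses only a constant factor in rank. At high accuracy the loss can be unbounded, whatever law is used for $V$.

**Remark 1.** A large gap requires ill-conditioning. Replacing $H$ by $\lambda_{\max}(H)I$ increases every variance, and replacing it by $\lambda_{\min}(H)I$ decreases every variance. Both replacements commute with $\Sigma$, so Proposition 1 gives $\mathcal V_r\le\operatorname{cond}(H)\,\mathcal U_r$.

## 6. Closed-Form Examples

The following examples are analytical; we report no training experiments. We take $A=I$ and let $\eta\downarrow0$.

**Example 1 (Ignoring curvature).** Let $\Sigma=\operatorname{diag}(1,\eta^2)$, $H=\Sigma^{-1}$ and $r=1$. The Euclidean-optimal sampler picks the two coordinates with probabilities proportional to $1$ and $\eta$. Its weighted second moment is $(1+\eta)^2/\eta$, while Theorem 1 gives $4$.

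**Example 2 (Changing only the probabilities).** Let $H=\mathbf 1\mathbf 1^\top/n+\eta I$, and let $\Sigma$ be diagonal with distinct entries in $[1,1+\eta]$. A rank-one law that picks eigenvectors of $\Sigma$ with probabilities $p_i$ has weighted second moment at least $\sum_iH_{ii}\Sigma_{ii}/p_i\ge n$. The weighted second moment of the law in Theorem 1 tends to $1$.

**Example 3 (Rank two against rank $n-1$).** Fix $n\ge3$ and let $s=(1,\eta,\dots,\eta)$. By (2) and Theorem 3(ii) with $\ell=n$,

$$
\mathcal U_2(s)\le(n-1)^2\eta^2,\qquad \mathcal W_{n-1}(s)\ge\eta^{2-2/n}.
$$

An oblique projection of rank two can thus beat every symmetric projection of rank $n-1$ by an arbitrarily large factor in variance. In particular, the equality $\mathcal V_1=\mathcal U_1$ extends to no rank between $2$ and $n-1$.

## 7. Conclusion

Under noncommuting curvature and second moment, compressing and lifting with the same matrix is free at rank one. At higher rank, it replaces the leading singular values by their geometric mean in the worst case. One convex program followed by independent sampling attains the resulting bounds, and the worst-case cost in rank is given by (8).

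We have not found $\mathcal V_r(H,\Sigma)$ exactly for individual noncommuting pairs when $r\ge2$. Our analysis also concerns a single step with known weights. Estimating the weights, and reusing a subspace over several steps, are left open.

## Appendix

### Proof of Proposition 1

Write $H^{1/2}\Sigma^{1/2}=\sum_i s_iu_iv_i^\top$. The map $P\mapsto Y=H^{1/2}P\Sigma^{1/2}$ is a rank-preserving linear bijection.

Given an oblique projection of finite variance, let $\Pi$ be the orthogonal projector onto the range of $Y$. Put $\pi_i=\mathbb E\|\Pi u_i\|^2$. Then $\pi_i\le1$ and $\sum_i\pi_i\le r$. By Cauchy–Schwarz,

$$
s_i^2=\big(\mathbb E\langle\Pi u_i,Yv_i\rangle\big)^2\le\pi_i\,\mathbb E\|Yv_i\|^2 .
$$

Hence $\pi_i>0$ and $\operatorname{Var}(P)=\mathbb E\|Y\|_F^2-S\ge\mathcal U_r(s)$.

Conversely, for feasible $\pi$, systematic sampling gives a random set $\mathcal J$ with $|\mathcal J|\le r$ and $\Pr(i\in\mathcal J)=\pi_i$. The matrix $Y=\sum_{i\in\mathcal J}s_iu_iv_i^\top/\pi_i$ has the required mean and variance. If $H$ and $\Sigma$ commute, take $u_i=v_i$ to be common eigenvectors. Then $P=\sum_{i\in\mathcal J}u_iu_i^\top/\pi_i\succeq0$.

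The first inequality in (2) is Cauchy–Schwarz. The other two are trivial for $r\ge n$, so let $r<n$. For the upper bound, take $\pi_i=1$ for $i\le k$ and $\pi_i=\min\{1,(r-k)s_i/\tau_k\}$ for $i>k$. Each index $i>k$ then contributes at most $s_i\tau_k/(r-k)$.

For the lower bound, the KKT conditions give the minimizer $\pi_i=\min\{1,s_i/\mu\}$, with $\mu>0$ chosen so that $\sum_i\pi_i=r$. The $\pi_i$ are nonincreasing, and $\pi_{r+1}<1$. Therefore

$$
\theta:=\sum_{i>r}\pi_i=\frac{\tau_r}{\mu}=\sum_{i\le r}(1-\pi_i)\le r .
$$

Splitting the objective at $i=r$ gives

$$
\mathcal U_r(s)=\mu^2\sum_i\pi_i(1-\pi_i)\ge\mu^2\big(\pi_r\theta+(1-\pi_r)\theta\big)=\frac{\tau_r^2}{\theta}\ge\frac{\tau_r^2}{r}.\qquad\square
$$

### Proof of Theorem 1

We have $T\succ0$, $THT=\Sigma$ and $\operatorname{tr}(TH)=\sum_i s_i$. If $Tq_i=t_iq_i$, then $q_i^\top\Sigma q_i=t_i^2\,q_i^\top Hq_i$. Hence $a_i=q_i^\top THq_i$, and $\sum_i a_i=\sum_i s_i$.

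The stated law has mean $\sum_iq_iq_i^\top=I$, and

$$
S+\operatorname{Var}(P)=\sum_i\frac{a_i^2}{p_i}=\Big(\sum_i s_i\Big)^2 .
$$

This matches the first lower bound in (2). $\square$

### Proof of Theorem 2

Write $\gamma=\gamma_\ell$ and $K=\gamma^2\Sigma^{-1}$. The objective in (4) is continuous on a bounded set and tends to infinity as $\lambda_{\min}(M)\to0$. A minimizer $M$ therefore exists.

*Step 1: Complementarity.* The negative gradient at $M$ is $Z=M^{-1}KM^{-1}-H$. Optimality gives $\langle Z,M'-M\rangle\le0$ for every feasible $M'$.

Taking $M'=M-\eta xx^\top$ with small $\eta>0$ shows that $Z\succeq0$. Taking $M'=I$ gives $\langle Z,P_0\rangle\le0$. Both matrices are positive semidefinite, so $ZP_0=P_0Z=0$. It follows that $MZM=Z$, that is, $MHM=K-Z$. Therefore

$$
\Sigma^{1/2}MHM\Sigma^{1/2}=\gamma^2I-\Sigma^{1/2}Z\Sigma^{1/2}. \tag{9}
$$

The eigenvalues of the left side are the numbers $(s_i')^2$, so $s_1'\le\gamma$.

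Let $\mathcal R$ be the range of $P_0$, and let $k=\dim\mathcal R$. Since $Z$ vanishes on $\mathcal R$, the matrix (9) acts as $\gamma^2I$ on $\Sigma^{-1/2}\mathcal R$. In particular, $s_1'=\dots=s_k'=\gamma$.

*Step 2: A determinant comparison.* For any $G\succ0$, the product of the $j$ largest eigenvalues of $\Sigma^{1/2}G\Sigma^{1/2}$ equals

$$
\max_{U\in\mathbb R^{n\times j},\ \operatorname{rank}U=j}\ \frac{\det(U^\top GU)}{\det(U^\top\Sigma^{-1}U)}. \tag{10}
$$

Indeed, the ratio depends only on the range of $U$. We may thus assume that $\Sigma^{-1/2}U$ has orthonormal columns and apply Cauchy interlacing. The maximum is attained whenever $\Sigma^{-1/2}U$ spans $j$ leading eigenvectors.

Let $j\ge\max\{k,1\}$ and $G=MHM$. By Step 1, the $j$ leading eigenvectors can be chosen so that their span contains $\Sigma^{-1/2}\mathcal R$. So (10) has a maximizer $U$ whose range contains $\mathcal R$. Choose its columns orthonormal.

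The matrix $M=I-P_0$ preserves the range of $U$ and is the identity on its orthogonal complement. Hence $MU=UM_U$, where $M_U=U^\top MU$ and $\det M_U=\det M$. Applying (10) once more, now with $G=H$, we obtain

$$
\prod_{i\le j}(s_i')^2=(\det M)^2\,\frac{\det(U^\top HU)}{\det(U^\top\Sigma^{-1}U)}\le(\det M)^2\prod_{i\le j}s_i^2 . \tag{11}
$$

*Step 3: The rank.* If $k\ge1$, then $\det M<1$, and (11) with $j=k$ gives $\gamma_\ell<\gamma_k$. The sequence $\gamma_j$ is nonincreasing, so $k<\ell$. If $k=0$, this conclusion is immediate.

*Step 4: The residual.* For $j\le\ell$, inequality (5) follows from $s_1'\le\gamma$. For $j>\ell$, it follows from (11), because $\det M\le1$ and $\prod_{i\le j}s_i=\prod_{i\le j}s_i^{(\ell)}$.

Thus $(\ln s_i')_i$ is weakly majorized by $(\ln s_i^{(\ell)})_i$. Applying the increasing convex function $\exp$ gives $\sum_i s_i'\le N_\ell$. $\square$

### Proof of Proposition 2

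Each $w_jw_j^\top$ has mean $M/b$, so $\mathbb EP=(I-M)+M=I$.

Put $H_M=M^{1/2}HM^{1/2}$ and $\Sigma_M=M^{1/2}\Sigma M^{1/2}$. The product $H_M\Sigma_M$ is similar to $MHM\Sigma$. Hence the joint spectrum of $(H_M,\Sigma_M)$ is the vector $s'$ of Theorem 2. For every matrix $X$,

$$
\|H^{1/2}M^{1/2}XM^{1/2}\Sigma^{1/2}\|_F=\|H_M^{1/2}X\Sigma_M^{1/2}\|_F .
$$

Independence and Theorems 1 and 2 now give

$$
\operatorname{Var}(P)=\frac{(\sum_i s_i')^2-\sum_i(s_i')^2}{b}\le\frac{N_\ell^2}{b}.
$$

If $\ell=1$, then $P_0=0$ and $s'=s$, so $S+\operatorname{Var}(P)=\tau_0^2/r+(1-1/r)S$. By (2), both $\tau_0^2/r$ and $S$ are at most $S+\mathcal U_r(s)$. $\square$

### Proof of Proposition 3

We use the geometric mean decomposition (Horn 1954, Jiang et al. 2005): any $\ell$ positive numbers are the singular values of a real upper triangular matrix whose diagonal entries all equal their geometric mean. Apply this to $s_1,\dots,s_\ell$, and take the direct sum with $\operatorname{diag}(s_{\ell+1},\dots,s_n)$. The result is an upper triangular matrix $C$ with singular values $s$ and diagonal $s^{(\ell)}$.

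For $t\ge1$, let $D=\operatorname{diag}(t,t^2,\dots,t^n)$ and define

$$
F=CD^{-1},\qquad H=F^\top F,\qquad\Sigma=D^2. \tag{12}
$$

By the polar decomposition of $F$, the matrices $H^{1/2}X\Sigma^{1/2}$ and $FXD$ have the same singular values. Taking $X=I$ shows that the joint spectrum is $s$.

Let $X$ be symmetric. Put $\tilde X=D^{-1}XD$ and $Y=FXD=C\tilde X$. Then $\|\tilde X\|_F\le\|Y\|_F/s_n$. Since $\tilde X_{ij}=t^{j-i}X_{ij}$, symmetry gives, for $i<j$,

$$
|X_{ij}|=|X_{ji}|\le t^{-1}|\tilde X_{ij}|,\qquad|\tilde X_{ji}|\le t^{-2}|\tilde X_{ij}| .
$$

The off-diagonal part of $\Delta^{1/2}X\Delta^{1/2}$ therefore has Frobenius norm at most $\sqrt2\,s_1\|\tilde X\|_F/t$.

Split $\tilde X$ into its upper triangular part $\tilde X_+$ and its strictly lower triangular part $\tilde X_-$. The product $C\tilde X_+$ has the same diagonal as $\Delta^{1/2}X\Delta^{1/2}$. Also, $\|C\tilde X_-\|_F\le s_1\|\tilde X\|_F/t^2$. Writing $\operatorname{Diag}Y$ for the diagonal part of $Y$, we conclude that

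$$
\|\Delta^{1/2}X\Delta^{1/2}-\operatorname{Diag}Y\|_F\le\frac{3s_1}{s_nt}\,\|Y\|_F .
$$

In either norm, $\|\operatorname{Diag}Y\|\le\|Y\|$ and $\|Y\|_F\le\sqrt n\,\|Y\|$. Hence

$$
\|\Delta^{1/2}X\Delta^{1/2}\|\le\Big(1+\frac{3\sqrt n\,s_1}{s_nt}\Big)\|Y\| .
$$

It remains to take $t$ large. $\square$

### Proof of Theorem 3

(i) Let $\ell=k+1$. Theorem 2 gives the upper bound. For the pair in Proposition 3 and any symmetric $P$ of rank at most $k$,

$$
\|H^{1/2}(I-P)\Sigma^{1/2}\|_2\ge(1-\delta)\,\|\Delta-\Delta^{1/2}P\Delta^{1/2}\|_2\ge(1-\delta)\gamma_\ell .
$$

The last step holds because the $(k+1)$st singular value of $\Delta$ is $\gamma_\ell$. Let $\delta\to0$.

(ii) The pair $(\Delta,\Delta)$ has joint spectrum $s^{(\ell)}$. Apply Proposition 3 to $X=P-I$ and then Proposition 1 to $(\Delta,\Delta)$. Letting $\delta\to0$ gives $\mathcal W_r(s)\ge\mathcal U_r(s^{(\ell)})$.

Every entry of $s^{(\ell)}$ is at most $\gamma_\ell\le N_\ell/\ell$, so the squares of the entries sum to at most $N_\ell^2/\ell$. The first inequality in (2) yields

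$$
\mathcal U_r(s^{(\ell)})\ge\frac{N_\ell^2}{r}-\frac{N_\ell^2}{\ell}.
$$

For the final claim, take $\ell=2r$, and use this bound at rank $r$ and (6) at rank $4r$. $\square$

### Proof of Theorem 4

Throughout, $\Lambda=\ln(1/\varepsilon)$.

*Step 1: The upper bound.* Let $r=r_{\rm obl}(\varepsilon)$ and $\ell=Lr$. If $\ell\ge n$, then $P=I$ proves (7). Assume $\ell<n$, and set $u=\sqrt{S/r}$.

By (2), $\tau_r\le\sqrt{r\varepsilon S}=ru\sqrt\varepsilon$. Hence there is $x\in(0,1]$ with

$$
\sum_{r<i\le\ell}s_i=x\,ru\sqrt\varepsilon,\qquad\tau_\ell\le(1-x)\,ru\sqrt\varepsilon .
$$

Apply the AM–GM inequality to $s_1^2,\dots,s_r^2$, and separately to $s_{r+1},\dots,s_\ell$. This gives

$$
\gamma_\ell\le u^{1/L}\Big(\frac{xu\sqrt\varepsilon}{L-1}\Big)^{1-1/L}.
$$

The logarithm of $L(L-1)^{-(1-1/L)}$ is the binary entropy of $1/L$, so this quantity is at most $2$. Since $\varepsilon\le1$,

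$$
N_\ell\le ru\,\varepsilon^{1/2-1/(2L)}\big(2x^{1-1/L}+1-x\big)\le2ru\,\varepsilon^{1/2-1/(2L)}.
$$

The last step holds because the bracket is nondecreasing on $(0,1]$ when $L\ge2$. Therefore $N_\ell^2\le4r\varepsilon^{-1/L}\cdot\varepsilon S$.

By (6), Algorithm 1 with $b=\lceil4r\varepsilon^{-1/L}\rceil$ random columns has variance at most $\varepsilon S$. It uses $\ell-1+b\le(L+4\varepsilon^{-1/L})r$ columns in total, which proves (7).

For small $\varepsilon$, take $L=\lceil\Lambda/(\ln\Lambda-2\ln\ln\Lambda)\rceil$. Then $\varepsilon^{-1/L}\le\Lambda/(\ln\Lambda)^2=o(L)$. This gives the upper bound in (8).

*Step 2: An explicit family.* Now let $L,k\ge2$ be integers, and let $n=Lk$, $\rho\ge2$ and $t=4\rho$. Let $J$ be the $L\times L$ matrix with ones on the superdiagonal and zeros elsewhere. Define $F,H,\Sigma$ by (12), using

$$
C=(I_L-\rho J)^{-1}\otimes I_k,\qquad D=\operatorname{diag}(t,\dots,t^L)\otimes I_k .
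$$

The joint spectrum consists of the singular values of $C$. The $k\times k$ blocks of $C$ are $C_{ij}=\rho^{j-i}I_k$ for $j\ge i$, and zero otherwise. Thus $S=k\sum_{p=0}^{L-1}(L-p)\rho^{2p}$, and

$$
k\rho^{2(L-1)}\le S\le2k\rho^{2(L-1)}. \tag{13}
$$

The matrix $\rho J$ has $L-1$ singular values equal to $\rho$. By Weyl's inequality, $I_L-\rho J$ has $L-1$ singular values that are at least $\rho-1\ge\rho/2$. Hence $s_i\le2/\rho$ for $i>k$, and (2) gives

$$
\mathcal U_{k+1}(s)\le\tau_k^2\le\frac{4L^2k^2}{\rho^2}. \tag{14}
$$

*Step 3: Symmetric errors in this family.* Let $X$ be symmetric, with $k\times k$ blocks $X_{ij}$. Put $\tilde X=D^{-1}XD$ and $Y=FXD=C\tilde X$. Let $x_0$ be the Frobenius norm of the block diagonal part of $X$. Let $x_1$ be that of its strictly upper block triangular part, which by symmetry equals that of the strictly lower part.

Since $\|C^{-1}\|_2\le1+\rho$,

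$$
x_1\le\frac{\|\tilde X\|_F}{t}\le\frac{1+\rho}{4\rho}\,\|Y\|_F\le\frac38\|Y\|_F .
$$

The diagonal blocks of $Y$ are $Y_{jj}=X_{jj}+\sum_{p=1}^{L-j}4^{-p}X_{j+p,j}$. The triangle inequality gives $x_0\le\|Y\|_F+x_1/3\le\frac98\|Y\|_F$. Therefore

$$
\|X\|_F^2=x_0^2+2x_1^2\le2\|Y\|_F^2=2\|H^{1/2}X\Sigma^{1/2}\|_F^2 .
$$

Apply this to $X=P-I$, and use (2) for the pair $(I,I)$. At rank $r_0=L(k-1)$ we obtain

$$
\mathcal V_{r_0}(H,\Sigma)\ge\frac12\Big(\frac{n^2}{r_0}-n\Big)=\frac{Lk}{2(k-1)}>\frac L2. \tag{15}
$$

*Step 4: Choice of parameters.* For small $\varepsilon$, let $k=\lceil\ln\Lambda\rceil$. Let $L$ be the largest integer with $(8Lk^2)^L\le1/\varepsilon$. Then $L=(1+o(1))\Lambda/\ln\Lambda$ and $n=O(\Lambda)$.

At $\rho^2=8Lk^2$, inequality (13) gives $\varepsilon S\le1\le L/2$. Since $S$ is continuous and unbounded in $\rho$, we can choose $\rho$ with $\rho^2\ge8Lk^2$ and $\varepsilon S=L/2$.

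Now (14) gives $r_{\rm obl}(\varepsilon)\le k+1$. Since $\mathcal V_r$ is nonincreasing in $r$, (15) gives $r_{\rm sym}(\varepsilon)>L(k-1)$. Hence

$$
\frac{r_{\rm sym}(\varepsilon)}{r_{\rm obl}(\varepsilon)}\ge L\,\frac{k-1}{k+1}=(1+o(1))\frac{\Lambda}{\ln\Lambda}.
$$

Finally, (13) gives $\operatorname{cond}(\Sigma)=(4\rho)^{2(L-1)}\le16^LL/\varepsilon=\varepsilon^{-1-o(1)}$. The identity $F^{-1}=\big((I_L-J/4)\otimes I_k\big)D$ gives $\operatorname{cond}(H)\le(5/3)^2\operatorname{cond}(\Sigma)$. $\square$
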